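# When Does Mini-Batching Help Mean-Field Variational Inference? Variance Reduction for Arbitrary Local Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Known fast rates for mini-batch mean-field variational inference (MFVI) require the optimal local variables to be a regular function of the global ones. This fails for hard assignments and for strongly coupled Potts models. We show that the requirement can be dropped, and that the price is a dependence on the number $d$ of global parameters.

Assume only that the objective is $L$-smooth in the global variables and has initial gap $\Delta$. If the gradient noise is bounded by $G$, we find an $\varepsilon$-stationary point with $\tilde O(G^2/\varepsilon^2+\sqrt d\,GL\Delta/\varepsilon^3)$ local updates, improving on the $\varepsilon^{-4}$ rate of stochastic gradient methods. With $n$ observations and no noise assumption, $\tilde O(n+\min\{n^{1/2}d^{3/4},n^{2/3}d^{1/3}\}L\Delta/\varepsilon^2)$ local updates suffice, compared with $nL\Delta/\varepsilon^2$ for full-batch methods.

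We also prove a lower bound for all randomized algorithms, valid from polylogarithmic dimension upward. For large datasets and $d\le G^2/\varepsilon^2$, it shows that the first rate is optimal in every parameter, up to logarithms. Without a noise assumption it gives a sharp threshold: mini-batching yields a polynomial worst-case speedup exactly when $n$ is polynomially larger than $d$.

## 1 Introduction

Variational inference approximates a posterior distribution by solving an optimization problem (Blei et al., 2017). In a hierarchical model, the mean-field version of this problem has a global parameter $\lambda\in\mathbb R^d$ and one local parameter $\phi_i$ for each of $n$ observations. The basic operation is a *local update*, which optimizes one $\phi_i$ at a given $\lambda$. Full-batch methods perform $n$ local updates per step. Stochastic variational inference (SVI; Hoffman et al., 2013) performs few, but sampling noise slows it down.

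Lyu et al. (2026) proposed a primal–dual method, PD-VI, that combines cheap steps with the convergence order of a full-batch method. Their analysis needs neither conjugacy nor bounded variance. It leaves two questions open.

The first concerns *irregular local problems*. Their theorems assume strong convexity in $\phi_i$, which makes the optimal $\phi_i$ Lipschitz in $\lambda$. Their main application, however, is a Potts model, whose local problems are nonconvex at strong coupling. The optimal $\phi_i$ can then jump, as it does in $k$-means. Variance reduction relies on gradients at nearby points being close, so its usual justification disappears.

The second concerns *total work*. A rate per iteration does not say whether mini-batching saves any local updates over a full-batch method.

We address both questions through one observation. A local variable jumps only when the jump lowers the objective. If many local variables jump between two nearby points, then a random perturbation exposes a large decrease of the objective. Otherwise, gradient differences have small variance. A small mini-batch can tell which case holds.

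Our contributions are as follows, with $T=L\Delta/\varepsilon^2$.

- **An $\varepsilon^{-3}$ rate for arbitrary local problems.** Under bounded noise, $\tilde O(G^2/\varepsilon^2+T\sqrt d\,G/\varepsilon)$ local updates suffice. We make no convexity, uniqueness, margin or density assumption.
- **A $\sqrt n$ rate with no noise assumption.** Random probes yield sampling weights under which $\tilde O(n+T\min\{n^{1/2}d^{3/4},n^{2/3}d^{1/3}\})$ local updates suffice.
- **A lower bound.** Every randomized algorithm needs $\tilde\Omega(T\min\{m,\sqrt{md}\})$ local updates, where $m=\min\{n,G^2/\varepsilon^2\}$. This determines the complexity for $n\ge G^2/\varepsilon^2$. With no noise assumption, it shows that the exponent of $n$ and the threshold $d\approx n$ are optimal. A factor of at most $d^{1/4}$ remains open in that case.

**Table 1.** Leading terms of the number of local updates, without logarithms.

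| Method | Discontinuous local updates | Bounded noise, large $n$ | No noise assumption |
|---|---|---|---|
| Full batch | ✓ | $Tn$ | $Tn$ |
| Stochastic gradient | ✓ | $TG^2/\varepsilon^2$ | – |
| SPIDER-type methods | × | $TG/\varepsilon$ (\*) | $T\sqrt n$ (\*) |
| This paper, upper bounds | ✓ | $T\min\{\sqrt d\,G/\varepsilon,\,G^2/\varepsilon^2\}$ | $T\min\{n,\,n^{2/3}d^{1/3},\,n^{1/2}d^{3/4}\}$ |
| This paper, lower bounds | | $T\min\{\sqrt d\,G/\varepsilon,\,G^2/\varepsilon^2\}$ | $T\min\{n,\sqrt{nd}\}$ |

(\*) Here $L$ must also control the sensitivity of the local updates.

## 2 Related Works

**Stochastic variational inference and EM.** The standard analysis of stochastic gradient descent (Ghadimi and Lan, 2013) uses only a quadratic upper bound, so it applies in our setting. To our knowledge, it and the full-batch bound were the best guarantees available there. The faster rates of SPIDER (Fang et al., 2018), variance-reduced EM (Karimi et al., 2019; Fort et al., 2020) and PD-VI rely on Lipschitz gradients or Lipschitz local updates. Schwartzman (2023) bounds the termination time of mini-batch $k$-means under a different stopping rule.

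**Nonsmooth objectives.** Eliminating the local variables gives a difference of convex functions. For such problems, Nguyen et al. (2025) obtain $O(n+\sqrt n\,\varepsilon^{-2})$ when the sampled concave parts are smooth on average. Hu et al. (2024) obtain an $\varepsilon^{-4}$ rate in the nonsmooth case. For general Lipschitz functions, Cutkosky et al. (2023) reach a weaker, radius-$\delta$ notion of stationarity at rate $\delta^{-1}\varepsilon^{-3}$. This is again $\varepsilon^{-4}$ at the natural radius $\delta=\varepsilon/L$.

**Algorithmic ideas.** Our gradient estimator follows the nested and tree-based estimators of Zhou et al. (2018), Asi et al. (2021) and Arora et al. (2023). Sampling in proportion to smoothness constants appears in Xiao and Zhang (2014). Turning a failed regularity test into descent is in the spirit of Carmon et al. (2017). The factor $\sqrt d$ is familiar from randomized smoothing (Duchi et al., 2012). What we add is a way to obtain the required variance bounds from optimality of the local variables alone.

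**Lower bounds.** We use the chain principle of Carmon et al. (2020) and Arjevani et al. (2023). We hide each link in weakly biased signs, as Peng et al. (2026) do to prove $\Omega(\sqrt n\,T)$ for smooth components. Their dimension is unrestricted, and they list fixed dimension as an open direction. Low-dimensional bounds without noise appear in Vavasis (1993) and Bubeck and Mikulincer (2020). To capture the dependence on $d$, we build a chain that reuses its coordinates, and noise that exploits one-sided smoothness.

## 3 Methods

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean, $[n]=\{1,\dots,n\}$, and $t_+=\max\{t,0\}$. A *sign vector* is a uniformly random element of $\{\pm1\}^d$. The letter $C$ denotes large absolute constants. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors.

### 3.2 Preliminary

As in Lyu et al. (2026), minimizing the negative evidence lower bound takes the form

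$$\min_{\lambda\in\mathbb R^d,\ \phi_i\in\Phi_i}\ \frac1n\sum_{i=1}^n f_i(\phi_i,\lambda).$$

The sets $\Phi_i$ are arbitrary. Let $\phi_i(\lambda)$ be a minimizer of $f_i(\cdot,\lambda)$, chosen by any fixed measurable rule. Define

$$\psi_i(\lambda)=f_i(\phi_i(\lambda),\lambda),\qquad v_i(\lambda)=(\nabla_\lambda f_i)(\phi_i(\lambda),\lambda),$$

and let $F$ and $v$ be the averages of $\psi_i$ and $v_i$ over $i$.

A **local update** at $(i,\lambda)$ returns $\phi_i(\lambda)$ and the function $f_i(\phi_i(\lambda),\cdot)$. Our algorithms use only $\psi_i(\lambda)$ and $v_i(\lambda)$.

A point $\lambda$ is **$\varepsilon$-stationary** if $\|v(\lambda)\|\le\varepsilon$. Thus the global gradient is small when every local variable is exactly optimal.

### 3.3 Algorithms

Substitute $\lambda=\varepsilon x/(4L)$ and multiply the objective by $16L/\varepsilon^2$. In these units, $L=1$, the target is $\|v(x)\|\le4$, and the initial gap is at most $16T$. Define

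$$D_i(y,x)=\psi_i(x)+\langle v_i(x),y-x\rangle+\tfrac12\|y-x\|^2-\psi_i(y),$$

$$\delta_i(x,y)=(y-x)-\big(v_i(y)-v_i(x)\big),$$

with averages $D$ and $\delta$. Then

$$F(y)=F(x)+\langle v(x),y-x\rangle+\tfrac12\|y-x\|^2-D(y,x).\tag{1}$$

Lemma A.1 shows that, for all $x,y,z$,

$$D_i(y,x)\ge0,\qquad D_i(y+z,x)\ge D_i(y,x)+\langle\delta_i(x,y),z\rangle.\tag{2}$$

Hence $D(y+z,x)\ge\frac1n\sum_i\langle\delta_i(x,y),z\rangle_+$. Changes in different local variables cannot cancel in this sum, and by (1) they all contribute to descent.

Given a positive distribution $\pi$ on $[n]$, put $X_i(x,y)=\delta_i(x,y)/(n\pi_i)$. For $I\sim\pi$, the vector $X_I(x,y)$ has mean $\delta(x,y)$.

Algorithm 1 has parameters $\pi$, a noise level $\Gamma\ge1$, a depth $K\ge1$, and a logarithmic factor $\iota$. It uses

$$q=\lceil12\iota\rceil,\qquad b_k=\big\lceil C\iota K^2\,\Gamma\min\{\Gamma,2^k\sqrt d\}\big\rceil.$$

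The argument $g$ is an estimate of $v(x)$.

> **Algorithm 1: Descend$(k,x,g)$**
>
> 1. If $k=0$ and $\|g\|\le3$, stop the entire computation and output $x$. If $k=0$ and $\|g\|>3$, return $x-g/\|g\|$.
> 2. Set $r=2^{k-1}$ and $y=\text{Descend}(k-1,x,g)$.
> 3. *Test.* Draw $q$ sign vectors $\zeta$. For each $z=\pm r\zeta/\sqrt d$, let $\hat Y(z)$ be the average of $\langle X_I(x,y),z\rangle_+$ over $b_k$ fresh indices $I\sim\pi$.
> 4. *Jump.* If some $\hat Y(z)\ge19r^2$, put $w=y+z-x$. Return $x-w$ if $\langle g,w\rangle\ge6r^2$, and return $x+w$ otherwise.
> 5. *Continue.* Let $\hat\delta$ be the average of $X_I(x,y)$ over $b_k$ fresh indices. Return $\text{Descend}(k-1,\,y,\,g+(y-x)-\hat\delta)$.

A call at level $k$ moves by at most $2^k$ and decreases $F$ by at least $2^k$. Its batch size is at most linear in $2^k$, so all levels obey the same bound on total cost.

### 3.4 Importance-Weighted Algorithm

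Without a noise bound, a few observations may dominate the change in the gradient. Algorithm 2 identifies them in advance by probing around an anchor $x_0$. Its radius is $R=2^K\ge2$. Put $J=\lceil1+\frac12\log_2d\rceil$ and $t_j=2^{1-j}R$.

> **Algorithm 2: Epoch$(x_0,R)$**
>
> 1. Compute all $\psi_i(x_0)$ and $v(x_0)$. If $\|v(x_0)\|\ge R$, return $x_0-v(x_0)$.
> 2. For each $j=0,\dots,J$, draw $q$ probes $z=4t_j\zeta$, with $\zeta$ a sign vector. Compute $\psi_i(x_0\pm z)$ for all $i$. If $F(x_0\pm z)\le F(x_0)-\|z\|^2/2$ at one of these points, return that point.
> 3. Set
> $$\omega_i=1+\sum_{j=0}^J\ \sum_{z\text{ at scale }j}\frac4{t_j^2}\big[D_i(x_0+z,x_0)+D_i(x_0-z,x_0)\big].$$
> Let $\bar\omega$ be the average of the $\omega_i$. Put $\pi_i=\omega_i/(n\bar\omega)$, $\Gamma=20\bar\omega R$ and $V=5\bar\omega(2+\bar\omega/d)R^2$.
> 4. Use one of two options.
>    - *Option I.* Return $\text{Descend}(K,x_0,v(x_0))$.
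>    - *Option II.* Start at $y=x_0$ and repeat $R$ times: average $X_I(x_0,y)$ over $\lceil C\iota V\rceil$ fresh indices to get $\hat\delta$, and replace $y$ by $\text{Descend}(0,y,v(x_0)+(y-x_0)-\hat\delta)$. Return $y$.

## 4 Theoretical Analysis

We state the results in the original units. All of them use the first assumption.

**Assumption 4.1 (Smoothness in the global variables).** For all $i$ and $\phi\in\Phi_i$, the function $f_i(\phi,\cdot)$ is differentiable and

$$f_i(\phi,\lambda')\le f_i(\phi,\lambda)+\langle\nabla_\lambda f_i(\phi,\lambda),\lambda'-\lambda\rangle+\tfrac L2\|\lambda'-\lambda\|^2\quad\text{for all }\lambda,\lambda'.$$

The local minima are attained, and the starting point satisfies $F(\lambda^0)-\inf F\le\Delta$.

**Assumption 4.2 (Bounded noise).** Whenever $F(\lambda)\le F(\lambda^0)$, we have $\|v_i(\lambda)-v(\lambda)\|\le G$ for all $i$.

Throughout, $T=L\Delta/\varepsilon^2\ge1$, $G\ge\varepsilon$ and $\alpha\in(0,\frac12]$. The algorithms know these parameters.

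**Theorem 4.3 (Bounded noise).** Under Assumptions 4.1 and 4.2, Algorithm 1 with uniform sampling finds an $\varepsilon$-stationary point with probability at least $1-\alpha$, using

$$\tilde O\left(\frac{G^2}{\varepsilon^2}+\frac{L\Delta}{\varepsilon^2}\min\left\{\frac{\sqrt d\,G}{\varepsilon},\frac{G^2}{\varepsilon^2}\right\}\right)$$

local updates. The hidden factor is $O(\log^5(2T/\alpha))$ and does not depend on $n$.

**Theorem 4.4 (No noise assumption).** Under Assumption 4.1 alone, an $\varepsilon$-stationary point can be found with probability at least $1-\alpha$, using

$$\tilde O\left(n+\frac{L\Delta}{\varepsilon^2}\min\left\{n,\ n^{2/3}d^{1/3},\ n^{1/2}d^{3/4}\right\}\right)$$

local updates. For $n\ge d$ this is achieved by repeating Algorithm 2.

In the lower bound, $G=\infty$ is allowed and means that Assumption 4.2 is not imposed.

**Theorem 4.5 (Lower bound).** Let $m=\min\{n,G^2/\varepsilon^2\}$ and $\Lambda=(C_1\log(4mT))^{12}$, where $C_1$ is a sufficiently large absolute constant. Suppose that

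$$\min\{m,d\}\ge\Lambda,\qquad T\ge\Lambda\big(1+\sqrt{m/d}\big).$$

Consider a randomized algorithm that finds an $\varepsilon$-stationary point with probability at least $1/2$ on every instance with parameters $n,d,L,\Delta,G$. Its worst-case number of local updates is at least

$$\frac1\Lambda\cdot\frac{L\Delta}{\varepsilon^2}\min\{m,\sqrt{md}\}.$$

The condition on $T$ holds for all sufficiently small $\varepsilon$. It also ensures that the additive terms in the upper bounds are dominated. Comparing the three theorems gives the following.

**Corollary 4.6.** In the parameter range of Theorem 4.5:

(i) If $n\ge G^2/\varepsilon^2$, the optimal number of local updates is

$$\tilde\Theta\left(\frac{L\Delta G}{\varepsilon^3}\min\left\{\sqrt d,\frac G\varepsilon\right\}\right).$$

(ii) With no noise assumption and $d\ge n$, it is $\tilde\Theta(nT)$, so full-batch descent is optimal.

(iii) With no noise assumption and $d\le n$, the best speedup over $nT$ lies between $(n/d)^{1/3}$ and $(n/d)^{1/2}$, up to logarithms. For polylogarithmic $d$, the optimal number is $\tilde\Theta(\sqrt n\,T)$.

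**Remark 4.7.** The hard instances have the conjugate Gaussian form

$$f_i(\phi,\lambda)=\tfrac L2\|\lambda\|^2-\langle\phi,\lambda\rangle+h_i(\phi),$$

and their $F$ is $L$-smooth. So the lower bound does not depend on tie-breaking or on our strict notion of stationarity. Indeed, suppose $f=\frac1n\sum_if_i(\phi_i,\cdot)$ satisfies $f(\lambda)\le F(\lambda)+\varepsilon^2/L$ and $\|\nabla f(\lambda)\|\le\varepsilon$. Since $f-F$ is nonnegative and $2L$-smooth, $\|\nabla F(\lambda)\|\le3\varepsilon$.

The proofs are in Appendix B.

## 5 Examples

**Hard assignments.** For $k$-means on data $\xi_1,\dots,\xi_n\in\mathbb R^{d_0}$, take $\Phi_i=[k]$ and $f_i(\phi,\lambda)=\frac12\|\lambda_\phi-\xi_i\|^2$. Then $L=1$ and $d=kd_0$.

Suppose the data have diameter $\rho$ and the initial centers are data points. Then $F(\lambda^0)\le\rho^2/2$. On the sublevel set, some observation is within $\rho$ of a center, so every observation is within $2\rho$ of a center. Thus $G=4\rho$ is valid. For $\varepsilon\le\rho/2$, Theorem 4.3 needs $\tilde O(\sqrt{kd_0}\,(\rho/\varepsilon)^3)$ nearest-center computations on every dataset.

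**Potts patches.** In the patch-wise model of Lyu et al. (2026), let $i$ index a patch and let $\lambda$ collect the cluster means, with the variances held fixed. The objective is quadratic in $\lambda$ with uniformly bounded Hessian, so Assumption 4.1 holds.

Convexity in $\phi_i$ already fails for two sites and two labels with coupling $r>2$. At uniform assignments, the Hessian has diagonal entries $4$ and off-diagonal entries $-2r$. Theorem 4.4 applies at every coupling strength, given an exact patch solver.

## 6 Conclusion and Discussion

Optimality of the local variables is enough for variance reduction, and the number of global parameters governs how much can be gained.

Three limitations remain. Without a noise assumption, our bounds differ by the factor $\min\{d^{1/4},(n/d)^{1/6}\}$ when $d<n$. Like Lyu et al. (2026), we assume exact local minimization, which can be expensive for large Potts patches. Finally, the constants and logarithms are not optimized, and we make no empirical claims.

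## A Proofs for Section 3 (Methods)

Appendices A, B.1 and B.2 use the normalized units of Section 3.3.

**Lemma A.1.** The inequalities (2) hold, and $D_i(\cdot,x)$ is convex and continuous.

*Proof.* We have $\psi_i(y)\le f_i(\phi_i(x),y)$, so Assumption 4.1 gives $D_i(y,x)\ge0$. Expanding the definitions gives

$$D_i(y+z,x)=D_i(y+z,y)+D_i(y,x)+\langle\delta_i(x,y),z\rangle,$$

which proves the second inequality. That inequality says that the finite function $D_i(\cdot,x)$ has a subgradient everywhere. It is therefore convex and continuous. ∎

**Lemma A.2.** For $a_1,\dots,a_n\in\mathbb R^d$ and a sign vector $\zeta$,

$$\Pr\Big[\sum_i|\langle a_i,\zeta\rangle|\ge\tfrac14\sum_i\|a_i\|\Big]\ge\tfrac1{12}.$$

Hence at least one of $q$ independent sign vectors satisfies this inequality, except with probability $e^{-\iota}$.

*Proof.* We have $\mathbb E\langle a,\zeta\rangle^2=\|a\|^2$ and $\mathbb E\langle a,\zeta\rangle^4\le3\|a\|^4$. Hölder's inequality gives $\mathbb E|\langle a,\zeta\rangle|\ge\|a\|/\sqrt3$.

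Let $S=\sum_i|\langle a_i,\zeta\rangle|$ and $M=\sum_i\|a_i\|$, and assume $M>0$. Then $\mathbb ES\ge M/\sqrt3$, and $\mathbb ES^2\le M^2$ by Minkowski's inequality. The Paley–Zygmund inequality gives $\Pr[S\ge\mathbb ES/2]\ge1/12$. Finally, $\mathbb ES/2\ge M/4$. ∎

We use Bernstein's inequality in Euclidean space (Pinelis, 1994). Suppose $\|X-\mathbb EX\|\le\Gamma$ and $\mathbb E\|X-\mathbb EX\|^2\le\sigma^2$. Then the mean $\bar X$ of $b$ independent copies satisfies

$$\Pr\big[\|\bar X-\mathbb EX\|>t\big]\le2\exp\Big(-\frac{bt^2}{2\sigma^2+\Gamma t}\Big).\tag{3}$$

Each use of Lemma A.2 or (3) below is conditional on the past and on no earlier failure. We take a union bound over the first failure. A run is aborted if it exceeds the stated budget.

## B Proofs for Section 4 (Analysis)

### B.1 Bounded-Noise Analysis

**Proof of Theorem 4.3.** Take $\pi$ uniform, $\Gamma=8G/\varepsilon$, $K=1+\lceil\log_2(16T)\rceil$ and $\iota=C\log(2T/\alpha)$.

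In normalized units the noise is at most $\Gamma/2$. So for $x,y$ in the sublevel set,

$$\|X_i(x,y)-\delta(x,y)\|\le\|v_i(x)-v(x)\|+\|v_i(y)-v(y)\|\le\Gamma.$$

By (3), $O(\iota\Gamma^2)$ samples give an estimate $g$ of $v$ at the starting point $x_0$ with error at most $1/2$, except with probability $e^{-\iota}$.

Apply Lemma B.1 below to $\text{Descend}(K,x_0,g)$. The call cannot decrease $F$ by $2^K>16T$, so it outputs a stationary point. Since $2^K\le64T$, the cost is as claimed. The failure probability is $O(\iota Te^{-\iota})\le\alpha$. ∎

**Lemma B.1.** Let $\mathcal X=\{x:\|x-x_0\|\le2^K,\ F(x)\le F(x_0)\}$. Suppose that $\|g-v(x_0)\|\le1/2$ and

$$\|X_i(x,y)-\delta(x,y)\|\le\Gamma\qquad\text{for all }i\text{ and all }x,y\in\mathcal X.$$

Except with probability $O(\iota2^Ke^{-\iota})$, $\text{Descend}(K,x_0,g)$ either outputs a point with $\|v\|\le4$ or returns a point with $F\le F(x_0)-2^K$. It uses $O(\iota^2K^32^K\,\Gamma\min\{\Gamma,\sqrt d\})$ local updates.

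*Proof.* Call $(k,x,g)$ *valid* if

$$F(x)\le F(x_0),\qquad\|x-x_0\|\le2^K-2^k,\qquad\|g-v(x)\|\le1-\frac k{2K}.$$

The initial call is valid. We show by induction on $k$ that, barring failures, a valid call either outputs a point with $\|v\|\le4$ or returns $x'$ with

$$\|x'-x\|\le2^k,\qquad F(x')\le F(x)-2^k.\tag{4}$$

*Level zero.* If $\|g\|\le3$, then $\|v(x)\|\le4$. Otherwise $\langle v(x),g/\|g\|\rangle\ge2$, and (1) gives (4).

Now let $k\ge1$. The first recursive call is valid. If it returns $y$, then $\|y-x\|\le r$ and $F(y)\le F(x)-r$, so $x,y\in\mathcal X$. Write $\delta_i=\delta_i(x,y)$ and $X_i=X_i(x,y)$.

*Accuracy of the test.* Fix a tested $z$, which has norm $r$. The variable $\langle X_I,z\rangle_+$ has mean

$$Y(z)=\frac1n\sum_i\langle\delta_i,z\rangle_+.$$

It is nonnegative and lies in an interval of length $2\Gamma r$. Its variance is therefore at most $2\Gamma rY(z)$.

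Apply (3) with $t=r^2+Y(z)/2$. The exponent is at least $b_kt/(10\Gamma r)\ge b_k/(10\Gamma)$. Thus, except with probability $e^{-\iota}$,

$$|\hat Y(z)-Y(z)|\le r^2+Y(z)/2.\tag{5}$$

*The jump.* If $\hat Y(z)\ge19r^2$, then $Y(z)\ge12r^2$ by (5). By (2), $D(x+w,x)\ge12r^2$. Also $\|w\|\le2r$, so $|\langle g-v(x),w\rangle|\le2r\le2r^2$.

If $\langle g,w\rangle\ge6r^2$, then (1) gives

$$F(x-w)\le F(x)-4r^2+2r^2.$$

Otherwise it gives

$$F(x+w)\le F(x)+8r^2+2r^2-12r^2.$$

In both cases the decrease is at least $2r^2\ge2^k$, which proves (4).

*The continuation.* If there is no jump, (5) gives $Y(z)<40r^2$ for every tested $z$. Hence

$$\frac1n\sum_i|\langle\delta_i,z\rangle|=Y(z)+Y(-z)<80r^2.$$

By Lemma A.2, except with probability $e^{-\iota}$,

$$M:=\frac1n\sum_i\|\delta_i\|\le320\sqrt d\,r.$$

Since $\mathbb E\|X_I\|=M$ and $\|\delta\|\le M$,

$$\mathbb E\|X_I-\delta\|^2\le\Gamma\,\mathbb E\|X_I-\delta\|\le\Gamma\min\{\Gamma,2M\}.$$

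By (3) and the choice of $b_k$, we get $\|\hat\delta-\delta\|\le1/(2K)$, except with probability $e^{-\iota}$. Because $v(y)=v(x)+(y-x)-\delta$, the second recursive call is valid. Adding the displacements and decreases of the two calls proves (4).

*Counting.* There are at most $2^{K-k}$ calls at level $k$. For $k\ge1$, each has at most $2q+2$ possible failures and makes at most $2(2q+1)b_k$ local updates. Summing over $k$ completes the proof. ∎

### B.2 Analysis without a Noise Assumption

**Proof of Theorem 4.4.** By (1), full-batch steps $x\mapsto x-v(x)$ reach stationarity with $O(nT)$ local updates. So assume $n\ge d$, and take $\iota=C\log(2ndT/\alpha)$. We show that each epoch outputs a stationary point or decreases $F$ by at least $R$.

A return in step 1 decreases $F$ by at least $R^2/2\ge R$. For step 2, note that $R/(2\sqrt d)<t_J\le R/\sqrt d$. A return there decreases $F$ by at least $8dt_J^2\ge2R^2$.

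Otherwise Lemma B.2 below applies. Let $\|y-x_0\|\le R$. By (7),

$$\|X_i(x_0,y)\|\le5\bar\omega R.$$

Since $X_i(x,y)=X_i(x_0,y)-X_i(x_0,x)$, the hypothesis of Lemma B.1 holds with $\Gamma=20\bar\omega R$. Option I therefore succeeds at cost $\tilde O(d^{3/2}R^2)$.

For Option II, step 1 guarantees $\|v(x_0)\|<R$. Hence

$$\langle\delta(x_0,y),y-x_0\rangle\le2R^2+R\|v(y)\|.$$

Averaging the second inequality of (7) gives

$$\mathbb E\|X_I(x_0,y)\|^2=\frac{\bar\omega}n\sum_i\frac{\|\delta_i(x_0,y)\|^2}{\omega_i}\le V\big(1+\|v(y)\|\big).$$

Also $\Gamma\le V$. By (3), except with probability $e^{-\iota}$, the estimate $g$ of $v(y)$ has error

$$e\le\tfrac12+\tfrac18\|v(y)\|.$$

If $\|g\|\le3$, this implies $\|v(y)\|\le4$. If $\|g\|>3$, it implies $e\le(4+\|g\|)/7$, so $\langle v(y),g/\|g\|\rangle\ge\|g\|-e\ge2$. Each unit step then decreases $F$ by at least $1$, and the iterates stay within $R$ of $x_0$. Option II therefore succeeds at cost $\tilde O(dR^3)$.

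Steps 1 and 2 cost $\tilde O(n)$, and there are at most $1+16T/R$ epochs. With the cheaper option, the total cost is

$$\tilde O\Big((1+T/R)\big(n+\min\{d^{3/2}R^2,dR^3\}\big)\Big).$$

Let $R_*=\max\{n^{1/2}d^{-3/4},(n/d)^{1/3}\}\ge1$, and choose a power of two $R\in[2R_*,4R_*)$. The cost becomes $\tilde O(n+Tn/R_*)$, as claimed.

There are at most $\iota\cdot\mathrm{poly}(n,d,T)$ possible failures, so their total probability is at most $\alpha$. ∎

**Lemma B.2.** Outside an event of probability $n(J+1)e^{-\iota}$, the following holds whenever step 3 is reached. We have $\bar\omega\le1+128dq(J+1)$, and for all $i$ and $\|w\|\le2R$,

$$D_i(x_0+w,x_0)\le\omega_i\big(\|w\|^2+R^2/d\big).\tag{6}$$

Moreover, for all $\|y-x_0\|\le R$, the vector $\delta_i=\delta_i(x_0,y)$ satisfies

$$\|\delta_i\|\le5\omega_iR,\qquad\frac{\|\delta_i\|^2}{\omega_i}\le5\Big(\langle\delta_i,y-x_0\rangle+\frac{\omega_iR^2}d\Big).\tag{7}$$

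*Proof.* If step 2 did not return, then (1) shows that each probe at scale $j$ satisfies

$$D(x_0+z,x_0)+D(x_0-z,x_0)\le2\|z\|^2=32dt_j^2.$$

This gives the bound on $\bar\omega$.

Fix $i$ and $j$. Let $y_*$ maximize $D_i(\cdot,x_0)$ on the ball of radius $t_j$ around $x_0$, and put $a=\delta_i(x_0,y_*)$. These do not depend on the probes. By (2),

$$D_i(x_0\pm z,x_0)\ge D_i(y_*,x_0)\pm\langle a,z\rangle-t_j\|a\|.$$

By Lemma A.2, except with probability $e^{-\iota}$, some probe at scale $j$ has $|\langle a,z\rangle|\ge t_j\|a\|$. Therefore $D_i(y_*,x_0)\le\omega_it_j^2/4$.

Given $w$, take the smallest $t_j\ge\|w\|$. Either $t_j\le2\|w\|$ or $j=J$. In both cases (6) follows.

For (7), assume $\delta_i\ne0$. Apply (2) and (6) at the point $x_0+t\delta_i/\|\delta_i\|$. For $0\le t\le2R$ this gives

$$t\|\delta_i\|-\langle\delta_i,y-x_0\rangle\le\omega_i(t^2+R^2/d).$$

The choice $t=2R$ gives the first inequality. It also shows that $t=\|\delta_i\|/(3\omega_i)$ is admissible, and that choice gives the second. ∎

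### B.3 Lower Bound Analysis

The hard instance is a binary counter with $H$ bits. Each increment requires a new secret direction, and a local update reveals only one weakly biased sign about it. Notation introduced in this subsection is local to it. All functions in the construction have locally Lipschitz gradients, and Hessian bounds are meant almost everywhere.

**Keys.** Fix integers $H,p\ge1$ and a bias $\beta\in(0,1]$. Let $N=2^H-1$, and write $x=(x^0,\dots,x^{H-1})$ with $x^\ell\in\mathbb R^p$.

For $j\in[N]$, let $\nu(j)$ be the exponent of $2$ in $j$. Draw independent uniform $\sigma_j\in\{\pm1\}^p$, and call $u_j=\sigma_j/\sqrt p$ the $j$-th *key*. We say that $x$ *hits* $u_j$ if $y=x^{\nu(j)}$ is nonzero and $\langle u_j,y\rangle\ge\|y\|/2$.

**One bit.** Put $R_\ell=2^{\ell+5}$. We use five scalar functions.

- $A(0)=0$ and $A'(r)=\min\{(r-1)_+,1\}$.
- $B_\ell(0)=0$. The derivative $B_\ell'$ is $0$ on $[0,\frac18]\cup[R_\ell+1,\infty)$, is $2$ on $[\frac14,R_\ell]$, and interpolates linearly in between.
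- $\kappa(c)=(2c-1)_+^2$.
- $\Theta$ is smooth and nondecreasing, with $\Theta=0$ on $(-\infty,\frac14]$ and $\Theta=1$ on $[\frac12,\infty)$.
- $\chi$ is smooth and nonincreasing, with $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$.

For $j\in[N]$, write $\ell=\nu(j)$, $y=x^\ell$, $r=\|y\|$ and $c=\langle u_j,y\rangle/r$. Define

$$P_j=B_\ell(r)\kappa(c),\qquad U_j=A(r)-P_j,\qquad\theta_j=\Theta(-U_j/R_\ell),$$

with $P_j=0$ at $y=0$. Then $0\le P_j\le\min\{2r,3R_\ell\}$, so $\theta_j=0$ for $r\le4$. If $x$ does not hit $u_j$, then $P_j=\theta_j=0$ near $x$.

**The counter.** Let $S_\ell=3(\ell+1)R_\ell$. Put $Z_j=P_j$ when $\nu(j)=0$. When $\ell=\nu(j)\ge1$, put $j^\pm=j\pm2^{\ell-1}$ and

$$Z_j=P_j+(1-\theta_j)Z_{j^-}+\theta_j\big(S_{\ell-1}+Z_{j^+}\big).$$

Since $S_\ell=3R_\ell+2S_{\ell-1}$, induction gives $0\le Z_j\le S_{\nu(j)}$. Define

$$E_j=\sum_{\ell\le\nu(j)}A(\|x^\ell\|)-Z_j,\qquad E=E_{2^{H-1}}.$$

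For $s\in\{0,\dots,N\}$, let $s_\ell$ be its $\ell$-th binary digit, and put $s[\ell]=2^{\ell+1}\lfloor s/2^{\ell+1}\rfloor+2^\ell$. The nodes $s[\ell]$ form the path from the root $2^{H-1}$ that moves from $j$ to $j^+$ on a one and to $j^-$ on a zero.

For $j\in[N]$ and $s=j-1$, define

$$a_j(x)=\prod_{\ell:\,s_\ell=1}\theta_{s[\ell]}(x)\prod_{\ell:\,s_\ell=0}\chi(\|x^\ell\|).$$

These functions have pairwise disjoint closed supports. Indeed, at a differing digit, one requires $\|x^\ell\|\le3$ and the other requires $\|x^\ell\|\ge4$. For $j\ge2$, the product $a_j$ contains the factor $\theta_{j-1}$.

**The observations.** Let $n'=p\lfloor n/p\rfloor$, where $p\le n$. Assign to each $i\le n'$ a coordinate $k(i)\in[p]$, using each coordinate equally often. Given the keys, draw independent signs $b_{ij}$ with mean $\beta\sigma_{j,k(i)}$.

Let $\eta=c_0/H$ for a small absolute constant $c_0$, and let $\Xi$ be an antiderivative of $2\arctan$. Define

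$$\mathcal N_i(x)=-\eta\sum_jb_{ij}a_j(x)\arctan\big(\sqrt p\,x^{\nu(j)}_{k(i)}\big)-\sum_\ell\Xi\big(\sqrt p\,x^\ell_{k(i)}\big)+\frac1p\sum_{\ell,k}\Xi\big(\sqrt p\,x^\ell_k\big).$$

Set $\psi_i=\beta E+(n/n')\mathcal N_i$ for $i\le n'$, and $\psi_i=\beta E$ otherwise. The $\Xi$ terms cancel on averaging. Therefore

$$F=\beta(E-\eta W),\qquad W=\sum_ja_j(x)\,w_j(x^{\nu(j)}),\qquad w_j(y)=\frac1p\sum_k\mu_{jk}\arctan(\sqrt p\,y_k),$$

where $\beta\mu_{jk}$ is the mean of $b_{ij}$ over $\{i:k(i)=k\}$.

Let $\mathcal G$ be the event that $|\mu_{jk}-\sigma_{jk}|\le10^{-3}$ for all $j,k$.

We first derive the theorem from Lemmas B.3–B.5, which follow.

**Proof of Theorem 4.5.** Put $\iota=C_1\log(4mT)$, and choose

$$m'=\frac m{\iota^5},\quad p=\Big\lfloor\min\Big\{\frac d\iota,m'\Big\}\Big\rfloor,\quad\beta=\sqrt{\frac p{m'}},\quad H=\Big\lfloor\log_2\frac{\beta T}{\iota^6}\Big\rfloor,\quad Q=\Big\lfloor\frac{m'}{16}\Big\rfloor.$$

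The hypotheses give $\iota\le p\le n$, $1\le H\le\iota$ and $pH\le d$. The functions do not depend on the remaining coordinates. Since $\lfloor n/p\rfloor\beta^2\ge\iota^5/2$, Hoeffding's inequality gives $\Pr[\mathcal G]\ge7/8$.

Let $L_0=CH^2$ be as in Lemma B.3. Start at $\lambda^0=0$ and rescale:

$$\tilde\psi_i(\lambda)=\frac{L\tau^2}{L_0}\psi_i(\lambda/\tau),\qquad\tau=\frac{400L_0\varepsilon}{L\beta\eta}.$$

Then $\nabla^2\tilde\psi_i\preceq LI$, and gradients are multiplied by $400\varepsilon/(\beta\eta)$. On $\mathcal G$, Lemma B.3 bounds the gap and the noise by

$$\frac{CH^52^H\varepsilon^2}{L\beta}\le\Delta,\qquad\frac{C\varepsilon H^2\sqrt p}\beta\le\varepsilon\sqrt m\le G.$$

To obtain local variables, let $h_i$ be the convex conjugate of the differentiable convex function $\frac L2\|\cdot\|^2-\tilde\psi_i$. Define $f_i$ as in Remark 4.7, with $\Phi_i=\operatorname{dom}h_i$. By Fenchel duality, $\min_\phi f_i(\phi,\lambda)=\tilde\psi_i(\lambda)$, with unique minimizer $L\lambda-\nabla\tilde\psi_i(\lambda)$.

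So on $\mathcal G$ both assumptions hold. Moreover, the reply to a local update is determined by $\tilde\psi_i(\lambda)$ and $\nabla\tilde\psi_i(\lambda)$.

On $\mathcal G$, Lemma B.4 shows that $\|v(\lambda)\|\ge2\varepsilon$ unless $\lambda/\tau$ hits $u_N$. By Lemma B.5, an algorithm with fewer than $NQ$ local updates outputs such a point with probability at most $N^{3/2}Q^{1/2}e^{-p/32}\le1/8$. Conditional on $\mathcal G$, its success probability is at most $1/7$. Hence it fails the required guarantee on some admissible instance.

Finally,

$$NQ\ge\frac{T\sqrt{pm'}}{128\,\iota^6}\ge\frac{T\min\{m,\sqrt{md}\}}{\iota^{12}}.\qquad∎$$

**Lemma B.3 (Regularity).** We have $\nabla^2\psi_i\preceq L_0I$ with $L_0=CH^2$, and $\|\nabla\psi_i-\nabla F\|\le CH\sqrt p$. On $\mathcal G$, the function $F$ is $L_0$-smooth, $\|\nabla W\|\le CH$, and $F(0)-\inf F\le C\beta H2^H$.

*Proof.* The first and second derivatives of $c$ are $O(1/r)$ and $O(1/r^2)$. Also $B_\ell(r)\le2r$, and $B_\ell$ vanishes for $r\le1/8$. Thus $P_j$ and $U_j$ have first and second derivatives of size $O(1)$, and those of $\theta_j$ are $O(1/R_\ell)$.

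In the recursion for $Z_j$, we have $S_{\ell-1}/R_\ell=O(H)$. Each level therefore adds $O(H)$ to the gradient bound, so $\|\nabla Z_j\|=O(H^2)$. Each level then adds $O(H+H^2/R_\ell)$ to the Hessian bound. Hence $\|\nabla^2E\|=O(H^2)$.

The product rule gives $\|\nabla a_j\|=O(H)$ and $\|\nabla^2a_j\|=O(H^2)$. On $\mathcal G$, each $w_j$ and its first two derivatives are bounded by $2$. The supports of the $a_j$ are disjoint, so the claims about $\nabla W$ and the smoothness of $F$ follow. The gap bound follows from $F(0)=0$, $E\ge-S_{H-1}$ and $|W|\le2$.

Near any point, at most one term of the first sum in $\mathcal N_i$ is nonzero. Let $z=\sqrt p\,x^{\nu(j)}_{k(i)}$ be its argument. Take a unit direction whose component in that coordinate is $\xi$. The second derivative of the term in this direction is at most

$$\frac\pi2\|\nabla^2a_j\|+\frac{2\sqrt p\,|\xi|\,\|\nabla a_j\|}{1+z^2}+p\xi^2\frac{2|z|}{(1+z^2)^2}\ \le\ CH^2+p\xi^2\,\Xi''(z).$$

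The second sum in $\mathcal N_i$ is concave and cancels $p\xi^2\Xi''(z)$. The third sum has Hessian at most $2I$. Since $n/n'\le2$, this proves $\nabla^2\psi_i\preceq CH^2I$.

Finally, $\arctan$ and $\Xi'$ are bounded, so $\|\nabla\mathcal N_i\|\le CH\sqrt p$. This gives the noise bound. ∎

**Lemma B.4 (No early stationary point).** On $\mathcal G$, if $x$ does not hit $u_N$, then $\|\nabla F(x)\|\ge\beta\eta/200$.

*Proof.* Choose $c_0$ so that $\eta\le1/16$ and $\eta\|\nabla W\|\le1/20$. If $\|\nabla E(x)\|>1/10$, then $\|\nabla F(x)\|\ge\beta/20$ and we are done. So assume $\|\nabla E(x)\|\le1/10$.

*Step 1: one block.* Fix a node $j$ and drop the subscripts. Call its block

- *off* if $r\le\frac12$, or if $r\le\frac32$ and $c\le\frac34$;
- *on* if $U\le-R/2$.

We claim that $\|\nabla U\|\le1/10$ forces one of these cases. Assume $r>1/2$. We have

$$\|\nabla U\|^2=(A'-B'\kappa)^2+(B\kappa'/r)^2(1-c^2).$$

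For $r\ge R+1$ the first term is $1$. So $r<R+1$, where $B/r\ge1$. The second term then excludes $c\in[0.6,0.98]$.

If $c<0.6$, then $\kappa\le0.04$, so $A'\le0.18$ and the block is off.

If $c>0.98$, then $\kappa>0.9$, and the first term excludes $r\le R$. Hence $U\le R-0.9(2R-\frac12)\le-R/2$, and the block is on.

An off block has $\theta=0$ and an on block has $\theta=1$. In both cases $\Theta'(-U/R)=0$.

*Step 2: the state of the counter.* For $\ell=\nu(j)\ge1$,

$$\nabla_{x^\ell}E_j=\Big(1+\frac{\Theta'(-U_j/R_\ell)}{R_\ell}\big(S_{\ell-1}+Z_{j^+}-Z_{j^-}\big)\Big)\nabla U_j.$$

The scalar factor is at least $1$. So if $\|\nabla E_j\|\le1/10$, then block $\ell$ is on or off, and its gradient equals $\nabla U_j$. The gradient in the lower blocks is that of $E_{j^+}$ in the on case and of $E_{j^-}$ in the off case. At a leaf, $E_j=U_j$.

Descending from the root produces $s\in\{0,\dots,N\}$ with the following property. For every $\ell$, we have $\nabla_{x^\ell}E=\nabla U_{s[\ell]}$, and block $\ell$ is on or off for node $s[\ell]$ according as $s_\ell=1$ or $s_\ell=0$.

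An on block hits its key, so $s\ne N$. Put $j=s+1$, $y=x^{\nu(j)}$ and $u=u_j$. Then $s[\nu(j)]=j$, and this block is off. Moreover, $a_j(x)=1$ and $\nabla a_j(x)=0$. Therefore

$$\nabla_yF/\beta=\nabla U_j(y)-\eta\nabla w_j(y).\tag{8}$$

*Step 3: the gradient in this block.* Since the block is off, $\frac12\le\|y-u\|\le\frac52$ and $e:=(r-1)_+\le\frac12$. We first show that

$$\langle\nabla U_j(y),y-u\rangle\ge e^2.\tag{9}$$

This is clear at $y=0$. Otherwise the left side equals

$$A'(r)(r-c)+B'\kappa\,(c-r)+(B/r)\,\kappa'\,(1-c^2).$$

The first term is at least $e^2$. The other two vanish if $c\le\frac12$, and are nonnegative if $r\le c$. In the remaining case, $\frac12<c\le\frac34$, $r-c\le1$ and $B/r\ge1$. Their sum is then at least $-2(2c-1)^2+\frac74(2c-1)\ge0$. This proves (9).

Let $w^\circ$ be $w_j$ with $\mu_{jk}$ replaced by $\sigma_{jk}$. On $\mathcal G$ we have $\|\nabla w_j-\nabla w^\circ\|\le10^{-3}$. For every real $z$,

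$$\frac{1-z}{1+z^2}-\frac{1-z^2}4=\frac{(1-z)^2(z^2+2z+3)}{4(1+z^2)}\ge\frac{(1-z)^2}8.$$

Averaging over $z_k=\sqrt p\,\sigma_{jk}y_k$ gives

$$\langle\nabla w^\circ(y),u-y\rangle=\frac1p\sum_k\frac{1-z_k}{1+z_k^2}\ge\frac{1-r^2}4+\frac{\|y-u\|^2}8\ge\frac1{32}-e.$$

Together with (9),

$$\langle\nabla U_j-\eta\nabla w^\circ,y-u\rangle\ge e^2-\eta e+\frac\eta{32}\ge\frac\eta{32}-\frac{\eta^2}4\ge\frac\eta{64}.$$

So the vector in (8) has norm at least $\eta/160-\eta/1000\ge\eta/200$. ∎

**Lemma B.5 (Keys are found slowly).** Suppose $\beta^2Q\le p/16$. An algorithm making fewer than $NQ$ queries to values and gradients of the $\psi_i$ outputs a point hitting $u_N$ with probability at most $N^{3/2}Q^{1/2}e^{-p/32}$.

*Proof.* Count the output as one more query, pad the run to $NQ$ queries, and divide it into $N$ rounds of length $Q$.

Let $\psi_i^{(j)}$ be obtained from $\psi_i$ by setting $P_{j'}=\theta_{j'}=0$ for all $j'\ge j$. This also removes $a_{j'}$ for every $j'>j$. Thus $\psi_i^{(j)}$ depends only on $u_1,\dots,u_{j-1}$ and $b_{i1},\dots,b_{ij}$. It agrees with $\psi_i$ near any point that hits no key of index at least $j$.

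Consider the simulated run that answers round $j$ using $\psi_i^{(j)}$. Let $\mathcal E_j$ be the event that one of its first $jQ$ queries hits $u_j$. Outside $\bigcup_j\mathcal E_j$, the real and simulated runs coincide, and the output does not hit $u_N$.

Fix $j$. Condition on the algorithm's random seed and on all keys and signs with stage index below $j$. The first $jQ$ simulated queries are then determined by at most $Q$ distinct signs $b_{ij}$, read adaptively.

Let $\Pr_0$ be the law under which the signs $b_{ij}$ of stage $j$ are fair and independent of $u_j$. Under this law the queries are independent of $u_j$. Hoeffding's inequality gives

$$\Pr\nolimits_0[\mathcal E_j]\le NQe^{-p/8}.$$

The likelihood ratio of $u_j$ and the signs read is $\prod(1+\beta\sigma_{j,k(i)}b_{ij})$, with one factor per sign read. Under $\Pr_0$, each factor has conditional second moment $1+\beta^2$. The ratio therefore has second moment at most $(1+\beta^2)^Q\le e^{p/16}$. By Cauchy–Schwarz,

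$$\Pr[\mathcal E_j]\le e^{p/32}\big(NQe^{-p/8}\big)^{1/2}=\sqrt{NQ}\,e^{-p/32}.$$

A union bound over $j\in[N]$ completes the proof. ∎
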